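# Sharp Bounds on the Number of Control Inputs of Noncatalytic Consecutive Reactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which rate coefficients of a mass action reaction must be control inputs for the Lie-algebra rank condition to hold almost everywhere. Drexler and Tóth stated that one is enough for every consecutive reaction. We show that this is false: a consecutive reaction of $R$ steps may need $\lceil R/2\rceil$ inputs. We then settle the question for noncatalytic consecutive reactions, those with no species on both sides of a step, for all reaction orders and all positive rate coefficients. The rank condition holds almost everywhere if and only if the first step is controlled and the uncontrolled first-order steps pass a linear eigenvector test. It follows that $\lceil R/2\rceil$ is the exact worst case in this class, and the worst case is also found for every prescribed sequence of orders. In the same class, one input is enough for generic rate coefficients, and for all rate coefficients if no two neighbouring steps are of first order, but finding the fewest inputs is NP-hard.

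**Keywords:** mass action kinetics, consecutive reactions, controllability, Lie-algebra, input selection

## 1 Introduction

Only a few rate coefficients of a reaction can be varied in practice, so it matters how many are needed for control. The answer may depend on the values of the other coefficients. In linear systems the exceptional values come from cancellations between poles and zeros, and the eigenvector test of Hautus [8] finds them. In nonlinear systems one must in general compute iterated Lie-brackets.

Farkas [7] studied reactions in which every rate coefficient is an input. Drexler and Tóth [3] let a subset of the coefficients be the inputs, and took the Lie-algebra rank condition as the definition of controllability. They bounded the number of inputs from below by the number of initializer steps, and from above by the rank of the stoichiometric matrix. Their Theorem 10 states that every consecutive reaction can be controlled through its single initializer. Other inputs, such as temperature and inflow, and further controllability conditions were studied in [4, 14].

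Graph conditions for nonlinear networks are given in [1, 12]. They concern generic or suitably chosen dynamics, so they do not decide what happens for given coefficients. Special rate coefficients can allow a linear lumping that does not exist for generic ones [5]. A lumped variable that the inputs do not affect destroys controllability. The absence of such linear variables is not sufficient in general, because a nonlinear function may do the same.

We show that Theorem 10 of [3] fails, and we determine what is true instead for consecutive reactions with no species on both sides of a step. The main result is that, once the initializer is controlled, only a linear variable of the first-order steps can destroy controllability. No genericity of the rate coefficients is assumed. We know of no earlier counterexample or criterion of this kind. The proof uses the standard description of accessibility by one-forms [2]. It then studies solutions that escape to infinity, in the spirit of the classical analysis of movable singularities [9].

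Section 2 gives the model and the rank condition. Section 3 proves the criterion, which also covers many branching reactions. Section 4 derives the sharp bounds, the generic case and the hardness of input selection. Examples follow in Section 5 and a discussion in Section 6.

## 2 Cascades of reaction steps and the rank condition

### 2.1 Cascades and consecutive reactions

Consider the reaction

$$\sum_{m=1}^M\alpha(m,r)\mathrm X_m\xrightarrow{k_r}\sum_{m=1}^M\beta(m,r)\mathrm X_m,\qquad r=1,\dots,R,$$

with nonnegative integers $\alpha(m,r),\beta(m,r)$ and with $k_r>0$. Put $\gamma=\beta-\alpha$ and $v_r=k_rx^{\alpha(\cdot,r)}$. The reactants of step $r$ form the set $P_r=\{m:\alpha(m,r)>0\}$, and its order is $d_r=\sum_m\alpha(m,r)$. A step with reactant complex $2\mathrm X_m$ is a *dimerization*. A reaction is *noncatalytic* if no species occurs on both sides of a step.

**Definition 1.** A *cascade* is a noncatalytic reaction in which every $P_r$ is nonempty and no reactant of step $r$ occurs in a step of larger index. Step $l$ *feeds* step $r$ if it produces a reactant of step $r$. In a cascade this implies $l<r$.

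In a cascade the sets $P_r$ are disjoint and $\operatorname{rank}\gamma=R$. The monomials $x^{\alpha(\cdot,r)}$ are distinct, so the kinetic and stoichiometric subspaces coincide, as [3] requires.

For noncatalytic reactions the definitions of [3] read as follows.

**Definition 2.** An *initializer* is a step that has reactants, none of which occurs in another step. A reaction is *consecutive* if it has exactly one initializer, and deleting that step leaves a consecutive or an empty reaction.

The initializers of a cascade are the steps that are not fed. Every step can therefore be reached from an initializer by a feeding path, possibly of length zero.

**Lemma 1.** A noncatalytic reaction is consecutive if and only if it can be numbered as a cascade in which step $r-1$ feeds step $r$ for every $r\ge2$.

*Proof.* Number the steps of a consecutive reaction in the order of deletion. This gives a cascade. Step $r$ is not an initializer among the steps $r-1,\dots,R$, so one of its reactants occurs in step $r-1$, necessarily as a product. Conversely, in such a cascade step $r$ is the only initializer among the steps $r,\dots,R$. ∎

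We always use this numbering. A step may also feed steps beyond the next one. The proof of [3, Theorem 10] overlooks this possibility.

### 2.2 The rank condition in dual form

Let $I$ be the set of controlled steps. The control system is

$$\dot x=f(x)+\sum_{i\in I}u_ig_i(x),\qquad g_r=x^{\alpha(\cdot,r)}\gamma(\cdot,r),\qquad f=\sum_{r\notin I}k_rg_r .$$

Let $\mathcal C$ be the smallest Lie-algebra of vector fields that contains the $g_i$, $i\in I$, and is closed under bracketing with $f$. Its values at $x$ form the controllability distribution $\Delta_C(x)$.

**Definition 3** ([3]). The reaction is *controllable at $x$* if $\dim\Delta_C(x)=\operatorname{rank}\gamma$. We call $I$ *controlling* if this holds for almost every $x$.

This is the rank condition for strong accessibility [13]. Controllability has only this meaning below.

From now on the reaction is a cascade. Let $\mathbb F=\mathbb R(x_1,\dots,x_M)$, let $\partial_r$ be differentiation along $\gamma(\cdot,r)$, and put

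$$D=\sum_{r=1}^Rv_r\partial_r,\qquad J_{rl}=\partial_lv_r,\qquad L=D+J^\top .$$

Here the $k_i$ with $i\in I$ are fixed at arbitrary positive values. We shall use three facts.

- The matrix $J$ is lower triangular. For $l<r$, the polynomial $J_{rl}$ has nonnegative coefficients, and it is nonzero exactly when $l$ feeds $r$.
- If step $r$ is of first order, then row $r$ of $J$ is constant and $J_{rr}=-k_r$.
- The field $\mathbb F_r=\mathbb R(x_m:m\in P_1\cup\dots\cup P_r)$, with $\mathbb F_0=\mathbb R$, is stable under $D$ and every $\partial_l$. The $\partial_l$ with $l>r$ vanish on it.

Let $\Omega$ be the largest $\mathbb F$-subspace of $\{p\in\mathbb F^R:p_i=0\text{ for }i\in I\}$ that is stable under $L$ and the $\partial_i$, $i\in I$.

**Lemma 2.** The set $I$ is controlling if and only if $\Omega=0$. Moreover, $\dim\Delta_C(x)\le R-\dim\Omega$ at every $x$.

*Proof.* Identify $w\in\mathbb F^R$ with the vector field $\sum_rw_r\gamma(\cdot,r)$. Its bracket with $\gamma(\cdot,i)$ is $\partial_iw$, and its bracket with $\sum_rk_rg_r$ is $(D-J)w$. By the Leibniz rule, the $\mathbb F$-span of $\mathcal C$ is the smallest subspace that contains the unit vectors $\mathbf e_i$, $i\in I$, and is stable under $D-J$ and the $\partial_i$, $i\in I$. Since

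$$D(p^\top w)=(Lp)^\top w+p^\top(D-J)w,$$

the annihilator of this span is $\Omega$. The dimension of the span is the largest value of $\dim\Delta_C(x)$, and this value is attained almost everywhere. ∎

## 3 Controllability of cascades with given rate coefficients

**Definition 4.** A *hidden mode* for $I$ is a nonzero vector $p\in\mathbb R^R$ that is supported on first-order steps outside $I$ and satisfies $J^\top p=\lambda p$ for a real $\lambda$.

Only constant rows of $J$ enter this condition. If $n$ is the largest index in the support, then $\lambda=-k_n$. Thus the hidden modes are found by solving at most $R$ systems of linear equations. The linear function $\chi=\sum_rp_rv_r$ satisfies $\partial_l\chi=\lambda p_l$, so $\dot\chi=\lambda\chi$ whatever the inputs are.

We want to show that there is no further obstruction. **In Lemmas 3–8 we assume that $I$ contains every initializer, that there is no hidden mode, and that nevertheless $\Omega\neq0$.**

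**Lemma 3.** There are indices $j\le n$ and a vector $p\in\Omega\cap\mathbb F_j^R$ with the following properties.

1. We have $p_n=1$, $p_l=0$ for $l>n$, and $Lp=J_{nn}p$.
2. Step $j$ has order at least two, and $p_j\ne0$.
3. For $l>j$ we have $Dp_l=0$, and $p_l\ne0$ only if step $l$ is of first order.

*Proof.* Choose a nonzero $p\in\Omega$ whose last nonzero index $n$ is as small as possible, and normalize $p_n=1$. No nonzero element of $\Omega$ is supported on $\{1,\dots,n-1\}$. Hence $Lp=J_{nn}p$, and $\partial_ip=0$ for $i\in I$.

Let $T$ be the support of $p$. Let $j$ be the last step in $T$ of order at least two, with $j=0$ if there is none. Replace the rows of $J$ outside $T$ by zero. The resulting matrix $\tilde J$ has entries in $\mathbb F_j$.

Apply $D-\tilde J$ and the $\partial_i$, $i\in I$, repeatedly to the vectors $\mathbf e_l$, $l\notin T$. All vectors obtained lie in $\mathbb F_j^R$. Their annihilator is the largest subspace supported on $T$ that is stable under $L$ and these $\partial_i$. It contains $p$ and lies in $\Omega$, so it equals $\mathbb Fp$. Therefore $p\in\mathbb F_j^R$. If $j$ were zero, $p$ would be a hidden mode, so $j>0$.

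For property 3, we show by downward induction on $l>j$ that the gradient $\nabla p_l=(\partial_rp_l)_r$ vanishes. We may assume $l\in T$, so that $j<n$. Then

$$Dp_l=(k_l-k_n)p_l-\sum_{r\in T,\ r>l}J_{rl}p_r,$$

where the $J_{rl}$ are real numbers. The identity $\nabla D=L\nabla$ and the induction hypothesis give $L\nabla p_l=(k_l-k_n)\nabla p_l$. For $i\in I$ we also have $\partial_ip_l=0$ and $\partial_i\nabla p_l=0$. Thus $\nabla p_l\in\Omega$. As $p_l\in\mathbb F_j$, this vector is supported on $\{1,\dots,j\}$, so it is zero. ∎

Adjoin to $\mathbb F$ a transcendental element $\omega$ with $D\omega=-J_{nn}\omega$, and put $y=\omega p$. Then

$$Dy=-J^\top y,\qquad y_i=0\ \ (i\in I),\qquad y_j\ne0,\qquad Dy_l=k_ny_l\ \ (l>j).\tag{1}$$

In particular $j\notin I$, so step $j$ is fed by some step. For a step $r$ and $m\in P_r$ put

$$z_m=\frac{x_m}{\alpha(m,r)},\qquad w_m=\sum_{l<r}\frac{\beta(m,l)}{\alpha(m,r)}v_l,\qquad \theta_r=\sum_{m\in P_r}\frac{\alpha(m,r)w_m}{z_m},$$

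$$\pi_r=y_rv_r,\qquad q_m=\frac{\pi_r}{z_m},\qquad h_r=\sum_{l>r}J_{lr}y_l .$$

We have $J_{rl}=v_r\sum_{m\in P_r}\gamma(m,l)/z_m$ and $Dv_r=(\theta_r+J_{rr})v_r$. Consequently

$$Dz_m=w_m-v_r,\qquad D\pi_r=\theta_r\pi_r-h_rv_r,\qquad J_{rl}y_r=\sum_{m\in P_r}\beta(m,l)q_m\ \ (l<r).\tag{2}$$

The next lemma says that the shortest paths from an input cannot cancel each other. Fix $s<j$. Let $\hat y$ consist of the $y_l$ with $l\le s$ and the nonzero $y_l$ with $l>j$. Let $\mathcal A_s$ be the ring generated by the entries of the corresponding rows of $J$ and all their $D$-derivatives. Its elements are polynomials in the concentrations of the reactants of steps $1,\dots,s$. By (1),

$$D\hat y=A\hat y-\varphi,\qquad \varphi_l=\sum_{s<r\le j}J_{rl}y_r,\tag{3}$$

where the matrix $A$ has entries in $\mathcal A_s$. The vector $\varphi$ is supported on the set $\Phi$ of steps $l\le s$ that feed one of the steps $s+1,\dots,j$.

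**Lemma 4.** If $\Phi\ne\emptyset$, then

$$\sum_{l\in\Phi}W_l\varphi_l=\ell(\hat y),\tag{4}$$

where $\ell$ is a linear form over $\mathcal A_s$, and the polynomials $W_l\in\mathcal A_s$ have nonnegative coefficients and are not all zero.

*Proof.* Take a shortest feeding path from $I$ to $\Phi$. Let it start at $i$ and have length $\rho\ge0$. Induction on $a\le\rho$, using (3), shows that $D^ay_i$ is a linear form in $\hat y$ with two properties:

- it contains no $y_l$, $l\le s$, at distance greater than $a$ from $i$;
- if $l\le s$ is at distance exactly $a$, the coefficient of $y_l$ is $(-1)^a\sum J_{l_1l_0}\cdots J_{l_al_{a-1}}$, summed over the feeding paths $i=l_0,\dots,l_a=l$.

Let $W_l$ be this sum of products for $a=\rho$. One more differentiation, together with $y_i=0$, gives (4). ∎

**Lemma 5.** Let $E\subseteq\mathbb F(\omega)$ be a $D$-stable field containing $\mathcal A_{j-1}$. There are $N\ge2$ and $b_{m,a}\in E$, with some $b_{m,N}\ne0$, such that

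$$\sum_{m\in P_j}\sum_{a=0}^Nb_{m,a}D^aq_m=0.\tag{5}$$

*Proof.* Use Lemma 4 with $s=j-1$. By (2), the left side of (4) is $\sum_mc_mq_m$, where the $c_m=\sum_lW_l\beta(m,l)$ are not all zero. Differentiating $a$ times and using (3), we obtain

$$\sum_mc_mD^aq_m+(\text{an $E$-linear combination of lower derivatives of the }q_m)=\ell_a(\hat y).$$

The linear forms $\ell_2,\ell_3,\dots$ are dependent over $E$. Any nontrivial relation among them gives (5). ∎

So the $q_m$ satisfy a linear differential equation whose coefficients do not involve the reactants of step $j$. We test this equation for large concentrations of these reactants.

**Lemma 6.** Step $j$ is a dimerization, and $h_j=0$.

*Proof.* We drop the index $j$ from $P,d,v,\theta,\pi,h$. Write $e=d-1\ge1$ and $v=\kappa\prod_{m\in P}z_m^{\alpha_m}$, where $\kappa>0$.

By Lemma 3, $h=c\omega$ with $c\in\mathbb F_j$ and $Dc=0$. If $h=0$, let $E=\mathbb F_{j-1}$. If $h\neq0$, then $j<n$. In that case divide $y$ by $c$, which preserves (1), and let $E=\mathbb F_{j-1}(\omega)$. We then have $h\in E$, $Dh=k_nh$ and $\pi\in E(z)$, where $z=(z_m)_{m\in P}$.

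Every nonzero $G\in E(z)$ expands into homogeneous rational functions of $z$ of decreasing degrees. Denote the first of these by $\bar G$ and its degree by $\deg G$. Consider the $E$-linear derivations

$$\delta=\sum_{m\in P}\frac{\partial}{\partial z_m},\qquad D_0=-v\delta .$$

By (2), neither $D-D_0$ nor multiplication by $\theta$ raises degrees. Hence $D^aG$ and $(D+\theta)^aG$ have degree at most $\deg G+ae$, and their component of that degree is $D_0^a\bar G$.

Put $S=\sum_mb_{m,N}/z_m\ne0$. If $h=0$, then $D^aq_m=\pi(D+\theta)^a(1/z_m)$. Divide (5) by $\pi$ and take the component of degree $Ne-1$. This gives

$$D_0^NS=0\qquad\text{if }h=0.\tag{6}$$

We shall also use the following consequence of (2):

$$Dq_m=\frac{v}{z_m}(q_m-h)+\Big(\theta-\frac{w_m}{z_m}\Big)q_m.\tag{7}$$

*Case A: $|P|\ge2$.* Let $E_1$ be generated over $E$ by the differences of the $z_m$, and let $\xi$ be one of the $z_m$. Then $E(z)=E_1(\xi)$ and $\delta=d/d\xi$. The $z_m$ are linear polynomials in $\xi$ with distinct roots. Poles and zeros below refer to the variable $\xi$.

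We first claim that

$$D_0^aG=0\text{ for some }a\ge1\quad\Longrightarrow\quad G\in E_1.\tag{8}$$

Otherwise some iterate $D_0^{a'}G$ with $a'\ge1$ is a nonzero element of $E_1$. Then $1/v$ has a rational antiderivative, which we may take to vanish at infinity. It has a zero of order $d-1$ there, but only $d-|P|<d-1$ poles counted with multiplicity. This is impossible, and (8) follows.

Since $S$ has a pole, (6) and (8) exclude $h=0$. So let $h\ne0$. The equation $D\pi-\theta\pi=-hv$ leaves two possibilities. Either $\deg\pi>1$ and $\delta\bar\pi=0$, or $\deg\pi=1$ and $\delta\bar\pi=h$.

The top component of (5) gives $D_0^N(\bar\pi S)=0$. By (8), $\bar\pi$ vanishes at every pole of $S$. Hence the second possibility holds, $S$ has a single pole, say at $z_o=0$, and $\bar\pi=hz_o$. We may assume $b_{o,N}=1$, while $b_{m,N}=0$ for $m\ne o$.

Write $q_o=h+\eta$. By (7),

$$D\eta-\frac v{z_o}\eta=-k_nh+(\text{terms of negative degree}).$$

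Thus $\eta\ne0$ and $\nu=\deg\eta\ge-e$. On the left, the component of degree $\nu+e$ is $-(v/z_o)\,\delta(z_o\bar\eta)$.

Suppose $\nu>-e$. Then $\delta(z_o\bar\eta)=0$. In (5), only $D^N\eta$ can reach degree $\nu+Ne$, because the terms with $m\ne o$ have degree at most $(N-1)e$. So $D_0^N\bar\eta=0$, and $\delta\bar\eta=0$ by (8). Hence $\bar\eta=\delta(z_o\bar\eta)=0$, a contradiction.

Suppose $\nu=-e$. Then

$$\delta(z_o\bar\eta)=\frac{k_nhz_o}{v},\qquad D_0\bar\eta=\frac{v\bar\eta}{z_o}-k_nh.\tag{9}$$

The component of (5) of degree $(N-1)e>0$ gives

$$D_0^{N-1}\Big(D_0\bar\eta+h\sum_{m\ne o}b_{m,N-1}\frac{z_o}{z_m}\Big)=0 .$$

By (8) and (9), there is $C\in E_1$ such that

$$\frac{v\bar\eta}{z_o}=C-h\sum_{m\ne o}b_{m,N-1}\frac{z_o}{z_m}.\tag{10}$$

Let $m\ne o$. The first equation of (9) shows that $\bar\eta$ has a pole of order at most $\alpha_m-1$ at $z_m=0$. So the left side of (10) vanishes there. This forces every $b_{m,N-1}$ in (10) to vanish, and then $C=0$. Again $\bar\eta=0$, so Case A cannot occur.

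*Case B: $|P|=1$.* Now $v=\kappa z^{e+1}$ and $D_0z^\nu=-\kappa\nu z^{\nu+e}$. If $h=0$, then (6) gives $\prod_{a=0}^{N-1}(ae-1)=0$. Hence $e=1$, which is the assertion.

It remains to exclude $h\neq0$. By (5), the $E$-span $\mathcal V$ of $1,q,\dots,D^{N-1}q$ is stable under $D$. Every nonzero element of $\mathcal V$ has degree in $\{0,-e,-2e,\dots\}$. Indeed, the derivatives of an element of any other degree have strictly increasing degrees, so they are linearly independent.

Equation (7) reads

$$Dq=\kappa z^e(q-h)+ewq/z,$$

and $w\neq0$ because step $j$ is fed. Since $\deg q\le0$, the component of degree $e$ shows that $\bar q=h$. As $q-h\in\mathcal V$, we can write

$$q=h+\eta_0z^{-e}+\eta_1z^{-e-1}+\cdots,\qquad \eta_0,\eta_1\in E.$$

The coefficients of $z^0$ give $k_nh+e\kappa\eta_0=\kappa\eta_0$, which is impossible for $e=1$. For $e\ge2$, the coefficients of $z^{-1}$ give $(e+1)\kappa\eta_1=\kappa\eta_1+ewh$. Therefore

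$$Dq-\kappa\eta_0=(e+1)wh\,z^{-1}+\cdots$$

is an element of $\mathcal V$ of degree $-1$, which is also impossible. ∎

Let $x$ now be the concentration of the reactant of step $j$, and let $\beta_l$ be its coefficient in the product complex of step $l$. Put $Y=2k_jx$ and $Q=2k_j\sum_{l<j}\beta_lv_l$. Writing $q$ for the single $q_m$ of step $j$, we have

$$DY=Q-Y^2,\qquad Dy_j=2Yy_j,\qquad q=Yy_j.\tag{11}$$

This Riccati equation can cause a real obstruction, as Section 5 shows. We must therefore look at how the step is fed.

**Lemma 7.** There is no $D$-stable field $E$ with $\mathcal A_{j-1}\subseteq E\subseteq\mathbb F$ such that $Q,Y$ are algebraically independent over $E$ and $DQ\in E+EQ$.

*Proof.* Suppose there is one. By (11), $D^aq=H_ay_j$, where $H_a\in E[Q,Y]$, $H_0=Y$ and $H_{a+1}=DH_a+2YH_a$. Give $Y$ weight one and $Q$ weight two. The part of top weight is transformed by $(Q-Y^2)\partial/\partial Y+2Y$, which maps

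$$Y\mapsto Q+Y^2\mapsto4QY .$$

Hence $H_a$ has weight exactly $a+1$. The $D^aq$ are then linearly independent over $E$, contrary to Lemma 5. ∎

**Lemma 8.** Step $j-1$ does not feed step $j$.

*Proof.* Put $r=j-1$ and suppose $\beta_r>0$. If step $r$ is of first order, then $E=\mathbb F_{j-2}$ contradicts Lemma 7. So let $e=d_r-1\ge1$, and write $v_r=\kappa\prod_{m\in P_r}z_m^{\alpha_m}$.

We evaluate our identities along a solution of $\dot x=\sum_lk_lg_l$, restricted to the reactants of steps $1,\dots,j$. The identities are rational, so negative concentrations are allowed.

Choose an open set of positive initial values for the reactants of steps $1,\dots,j-2$, such that their solutions remain positive and uniformly bounded on an interval $[-2\varepsilon,0]$. Take all $z_m(0)$, $m\in P_r$, large, and take $Y(0)<0$. These conditions define an open set, so we can also require that $p$ is defined and $p_j\ne0$ at the initial point.

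In backward time we have $-\dot z_m\ge\frac\kappa2(\min_{m'} z_{m'})^{e+1}$, while the differences of the $z_m$ remain bounded and analytic. So all $z_m$ tend to $+\infty$ at one time $t_0\in(-\varepsilon,0)$. Put $\tau=t-t_0$. Write $F\approx G$ if $F/G$ has a finite positive limit as $\tau\downarrow0$. Then

$$z_m\approx\tau^{-1/e},\qquad v_r\approx Q\approx\tau^{-1-1/e}.$$

Moreover, $\theta_r$ is bounded and $Q>0$ on $(t_0,0]$.

Let $\ddot\psi=Q\psi$, $\psi(0)=1$, $\dot\psi(0)=Y(0)$. On $(t_0,0]$ we have $\psi\ge1$ and $\dot\psi<0$, so $Y=\dot\psi/\psi$ exists there. Replace $\omega$ by the solution of $\dot\omega=-J_{nn}\omega$ for which $y_j(0)=1$. The vector $y$ solves a linear system with analytic coefficients, so it and all our identities extend to $(t_0,0]$. By (11), $q=\psi\dot\psi$. By (1), the $y_l$ with $l>j$ are bounded.

We claim that $-q\approx\tau^{-\mu}$ for some $\mu>0$.

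If $e\ge2$, then $\tau Q$ is integrable. Gronwall's inequality, applied to

$$\psi(t)=1+Y(0)t+\int_t^0(t'-t)Q(t')\psi(t')\,dt',$$

shows that $\psi$ is bounded. Being monotone, it has a positive limit. Hence $-\dot\psi\approx\tau^{-1/e}$, and $\mu=1/e$.

If $e=1$, each $z_m$ solves a Riccati equation with coefficients analytic at $t_0$. So $Q$ is meromorphic at $t_0$, with leading term $\sigma(\sigma+1)\tau^{-2}$ for some $\sigma>0$. The equation of $\psi$ has a regular singular point with exponents $-\sigma$ and $\sigma+1$. Since $\psi\ge1$, the exponent $-\sigma$ occurs in its Frobenius expansion. Hence $\mu=2\sigma+1$, and the claim is proved.

Now $h_r=\beta_rq+O(1)$, so $-h_rv_r\approx\tau^{-\mu-1-1/e}$. Integrating the equation for $\pi_r$ in (2), we get

$$-\pi_r\approx\tau^{-\mu-1/e},\qquad -q_m\approx\tau^{-\mu}\quad(m\in P_r).$$

In particular $y_r\ne0$. Thus $r\notin I$, step $r$ is fed, and Lemma 4 applies with $s=j-2$.

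For $l\in\Phi$, the function $\varphi_l$ is a nonzero nonnegative combination of $q$ and the $q_m$, $m\in P_r$. So $-\varphi_l\approx\tau^{-\mu}$. At $t_0$ the $W_l$ are nonnegative and at least one is positive. Hence

$$-\sum_{l\in\Phi}W_l\varphi_l\approx\tau^{-\mu}.$$

On the other hand, the coefficients of $A$ and $\ell$ are bounded. By (3) and Gronwall's inequality,

$$\ell(\hat y)=O\Big(1+\int_t^0(t'-t_0)^{-\mu}\,dt'\Big)=o(\tau^{-\mu}).$$

This contradicts (4). ∎

**Theorem 1.** Consider a noncatalytic consecutive reaction with arbitrary positive rate coefficients. A set $I$ is controlling if and only if it contains every initializer and has no hidden mode. The same holds for any cascade in which each dimerization $r$ that is neither in $I$ nor an initializer is fed by step $r-1$.

*Proof.* If an initializer $r$ is not in $I$, then $\mathbb F\mathbf e_r\subseteq\Omega$. If $p$ is a hidden mode, then $\mathbb Fp\subseteq\Omega$. By Lemma 2, both conditions are necessary.

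Suppose that both hold and that $\Omega\ne0$. Lemmas 3, 6 and 8 give a dimerization $j\notin I$ that is not an initializer and is not fed by step $j-1$. This contradicts the hypothesis, which holds for consecutive reactions by Lemma 1. ∎

In particular, once the initializer of a noncatalytic consecutive reaction is controlled, adding a step of order two or more to $I$ never turns a noncontrolling set into a controlling one.

## 4 The number of control inputs

We first find the worst case for a given number of steps.

**Theorem 2.** Every noncatalytic consecutive reaction of $R$ steps is controllable at every positive point if its $\lceil R/2\rceil$ steps of odd index are controlled. For every $R$ there is such a reaction that is controllable nowhere with fewer inputs. Its steps are of first order and have at most two products, and its rate coefficients are $1$ and $2$.

*Proof.* Let $I$ consist of the odd indices and let $x$ be positive. Modulo the span of the $g_i$, $i\in I$, the bracket $[f,g_{2b-1}]$ is a nonzero multiple of $\sum_aJ_{2a,2b-1}\gamma(\cdot,2a)$. The matrix $(J_{2a,2b-1})_{a,b\le R/2}$ is triangular with positive diagonal. Hence $\dim\Delta_C(x)=R$.

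For the lower bound take

$$\mathrm X_r\xrightarrow{2}\mathrm X_{r+1}+\mathrm X_{r+2}\quad(r\text{ odd}),\qquad \mathrm X_r\xrightarrow{1}\mathrm X_{r+1}\quad(r\text{ even}).$$

For even $r<R$, the vector $p=\mathbf e_{r+1}-2\mathbf e_r$ satisfies $J^\top p=-2p$. So a controlling set must contain step $1$ and meet each of the pairs $\{2,3\},\{4,5\},\dots$. It has at least $1+\lfloor(R-1)/2\rfloor=\lceil R/2\rceil$ elements. By Lemma 2, a smaller set gives controllability at no point. ∎

If the orders are prescribed, Theorem 1 gives a finer answer. Call $\{r,r+1\}$ a *linear pair* if $r\ge2$ and $d_r=d_{r+1}=1$. Let $n_1,n_2,\dots$ be the lengths of the maximal runs of ones in $(d_2,\dots,d_R)$.

**Theorem 3.** Fix nonempty reactant complexes $C_1,\dots,C_R$ with pairwise disjoint sets of species. A set $I$ is controlling for all noncatalytic consecutive reactions with these reactant complexes, in this order, and for all positive rate coefficients, if and only if it contains step $1$ and meets every linear pair. The largest number of inputs that one of these reactions can need is exactly

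$$1+\sum_a\left\lfloor \frac{n_a}2\right\rfloor .\tag{12}$$

*Proof.* Suppose that $1\in I$, and let $p$ be a hidden mode with last nonzero index $n$. Then $n\ge2$. Component $n-1$ of $J^\top p=\lambda p$ reads

$$J_{n,n-1}p_n=(\lambda-J_{n-1,n-1})p_{n-1}.$$

The left side is nonzero, so $p_{n-1}\ne0$. Thus $\{n-1,n\}$ is a linear pair disjoint from $I$. Theorem 1 now gives sufficiency.

For necessity, choose a species $\mathrm X_r$ of each $C_r$ and a new species $\mathrm X_{R+1}$, and take

$$C_r\xrightarrow{2^r}\mathrm X_{r+1}+\mathrm X_{r+2}+\dots+\mathrm X_{R+1},\qquad r=1,\dots,R.\tag{13}$$

If $d_r=1$, row $r$ of $J$ is $2^r(1,\dots,1,-1,0,\dots,0)$, with $-1$ in position $r$. Hence, whenever $d_r=d_{r+1}=1$,

$$J^\top(\mathbf e_{r+1}-2\mathbf e_r)=-2^{r+1}(\mathbf e_{r+1}-2\mathbf e_r).\tag{14}$$

So the controlling sets of this one reaction are exactly the sets in the statement. Meeting all neighbouring pairs in a run of length $n_a$ takes $\lfloor n_a/2\rfloor$ steps, which gives (12). ∎

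Thus the conclusion of [3, Theorem 10] holds for all positive rate coefficients in every noncatalytic consecutive reaction without a linear pair. It also holds generically, and then the branching of the cascade need not be restricted.

**Theorem 4.** In every cascade, the initializers form a controlling set for all positive rate vectors outside a proper algebraic subset. In a noncatalytic consecutive reaction, the initializer is controlling whenever $k_2>k_3>\dots>k_R$.

*Proof.* Let $I$ be the set of initializers, and suppose that the other rate coefficients strictly decrease with the index. Let $p$ be a hidden mode with last nonzero entry $p_n=1$. For $l<n$ in its support,

$$(k_l-k_n)p_l=\sum_{r>l}J_{rl}p_r,$$

so $p\ge0$ by downward induction. The first step of the support is fed by a step $l$ with $p_l=0$. Then $(J^\top p)_l>0=\lambda p_l$, a contradiction. So there is no hidden mode, and Theorem 1 gives the second assertion.

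For the first, choose $k_1>\dots>k_R>0$ algebraically independent over $\mathbb Q$. If $\Omega\ne0$, Lemmas 3–7 apply. But the field generated over $\mathbb Q$ by the $k_l$ with $l\neq j$, and by the reactant concentrations of steps $1,\dots,j-1$, contradicts Lemma 7. Indeed, $Q$ is $k_j$ times a nonzero element of this field.

Hence some $R\times R$ minor formed from iterated brackets is nonzero for this rate vector. The minor is a polynomial in $x$ and $k$, so it vanishes identically in $x$ only for $k$ in a proper algebraic subset. ∎

For given rate coefficients, a proposed input set is easy to check, but an optimal one is hard to find. The idea of encoding a hitting set problem in the supports of eigenvectors is due to Olshevsky [11].

**Theorem 5.** It is NP-complete to decide whether a noncatalytic consecutive reaction has a controlling set of at most a given size. Here the rate coefficients are rational and all numbers are written in binary. This remains true if every step is of first order.

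*Proof.* Membership in NP follows from Theorem 1. We reduce from the hitting set problem, which is NP-complete [10]. Let $S_1,\dots,S_b$ be nonempty subsets of $\{2,\dots,a+1\}$. Put $r_t=a+1+2t$, $R=r_b$ and $\Lambda=\operatorname{diag}(2,4,\dots,2^R)$.

Let $V_0$ have the rows $\mathbf e_1$ and $\mathbf e_r-2\mathbf e_{r-1}$, $r\ge2$. By (14), $-V_0^{-1}\Lambda V_0$ is the matrix $J$ of (13) with all steps of first order. Its entries below the diagonal are positive integers.

Obtain $V$ from $V_0$ by changing some zero entries to $\varepsilon$. In row $r_t$, change the positions in $S_t$. In every other row $r\ge3$, change position $1$.

The entries of $-V^{-1}\Lambda V$ are integer polynomials in $\varepsilon$, whose coefficients have absolute sum $2^{O(R)}$. So the entries below the diagonal remain positive for $\varepsilon=2^{-CR}$, where $C$ is a large absolute integer constant. Let $c$ be a common denominator of the entries of $\Lambda^{-1}V^{-1}\Lambda V$. Conjugating by $\operatorname{diag}(c,c^2,\dots,c^R)$ turns $-V^{-1}\Lambda V$ into $\Lambda(B-\mathrm{Id})$. Here $B$ is strictly lower triangular, and its entries below the diagonal are positive integers of polynomial length.

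This is the matrix $J$ of the consecutive reaction

$$\mathrm X_r\xrightarrow{2^r}\mathrm X_{R+1}+\sum_{r<l\le R}B_{lr}\mathrm X_l,\qquad r=1,\dots,R.$$

Its eigenvalues are distinct, and its left eigenvectors have the same supports as the rows of $V$. By Theorem 1, a set is controlling if and only if it contains $1$ and meets every $S_t\cup\{r_t-1,r_t\}$. The last two elements occur in only one of these sets, so either can be replaced by an element of $S_t$. Hence the least number of inputs is one more than the least size of a hitting set. ∎

## 5 Examples

A three-step counterexample to [3, Theorem 10] is

$$\mathrm X_1\xrightarrow{u}\mathrm X_2+\mathrm X_3,\qquad \mathrm X_2\xrightarrow{k_2}\mathrm X_3,\qquad \mathrm X_3\xrightarrow{k_3}\mathrm X_4,$$

with $k_2=1$ and $k_3=2$. Here

$$g_1=x_1(-1,1,1,0)^\top,\qquad f=(0,-x_2,x_2-2x_3,2x_3)^\top,$$

$$[f,g_1]=[f,[f,g_1]]=-[g_1,[f,g_1]]=x_1(0,1,1,-2)^\top .$$

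So $\dim\Delta_C\le2$ everywhere, while $\operatorname{rank}\gamma=3$. The difference $x_3-x_2$ decays as $\exp(-2t)$ for every input.

By Theorem 1, the first step of this reaction is controlling exactly when $k_3\ne2k_2$. If the second step is replaced by $2\mathrm X_2\to\mathrm X_3$, no linear pair remains, and the first step is controlling for all positive rate coefficients.

The loss of dimension can be much larger. If all steps of (13) are of first order and only the first is controlled, then (14) gives $R-2$ independent hidden modes. Hence $\dim\Delta_C\le2$, however long the reaction is.

The last example shows that the hypothesis on dimerizations in Theorem 1 cannot be dropped for general cascades. Consider

$$\mathrm X_1\xrightarrow{u}\mathrm X_2+\mathrm X_3+\mathrm X_4+\mathrm X_5,\qquad 2\mathrm X_m\xrightarrow{1}\mathrm Z_m\quad(m=2,\dots,5).$$

The initializer is controlled. There is no hidden mode, because no other step is of first order. However, $x_2,\dots,x_5$ solve the same Riccati equation $\dot x=ux_1-2x^2$. By a classical property of such equations [9], the cross-ratio

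$$\frac{(x_2-x_3)(x_4-x_5)}{(x_2-x_4)(x_3-x_5)}$$

is constant for every input. Its gradient lies in $\Omega$, so the reaction is controllable nowhere.

Now replace each reactant complex $2\mathrm X_m$ by $3\mathrm X_m$, or by $\mathrm X_m+\mathrm Y_m$ with new species $\mathrm Y_m$. Theorem 1 then shows that one input is enough, for any number of branches and even with equal rate coefficients.

## 6 Discussion

For noncatalytic consecutive reactions, the general bounds of [3] place the number of inputs between $1$ and $R$. We have shown that the lower bound is attained for generic rate coefficients. The upper bound can be lowered to $\lceil R/2\rceil$ and no further, and formula (12) is the exact worst case for given orders. Every failure of single-input control through the initializer is caused by a linear mode of the first-order steps.

The results concern the rank condition. They do not say that every state can be reached, which is not to be expected of irreversible steps with nonnegative rates. The counterexamples belong to the class of consecutive reactions as defined in [3]. The criterion and the upper bounds are proved only when no species occurs on both sides of a step.

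Two questions remain open. One is whether the criterion extends to autocatalytic steps, for which the sign argument of Lemma 8 is not available. The other is whether cross-ratios of dimerizations are the only further obstruction in arbitrary cascades. A general account of mass action networks beyond cascades is given in [6].
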